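\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\exc}{exc}

\title{Nearly Tight Bounds for Private Machine Unlearning\\ under Adaptive Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Canonne (2023) showed that a differentially private learner for a Lipschitz convex loss in $\R^d$, trained on $n$ records to excess risk $\alpha$, can ignore about $\eps\alpha n/\sqrt d$ deletion requests. Their proof of optimality covers algorithms that leave the model untouched. An algorithm that reads the deleted records can handle $\Omega(\alpha n)$ requests on their hard instance. We prove that this advantage can disappear as soon as the model is used to train something else. For pipelines of two or more convex stages in which everything stored is differentially private, the worst-case deletion capacity is $\tilde\Theta(\alpha n/\sqrt d)$. The impossibility holds for all algorithms, with unlimited storage and computation, and for sample sizes up to $\exp(d^{\Omega(1)})$. It holds already when the first stage is linear and the second fits a single number. Without privacy the capacity does not decay with the dimension, so privacy and unlearning do conflict. Our main tool is a multiscale tracing attack, which identifies $\tilde\Omega(\sqrt d)$ subpopulations from any accurate private estimate of a mean, even when the sample is far too large for individuals to be traced.
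\end{abstract}

\section{Introduction}

An organization that trains models on personal data has two obligations to the people in its training set. First, what it keeps should not expose any of them. This is formalized by \emph{differential privacy} (DP)~\cite{DMNS06}. Second, it should be able to remove a person's data from what it has learned when asked to. This is the ``right to be forgotten,'' whose algorithmic side is \emph{machine unlearning}~\cite{CY15}.

The two obligations pull in different directions. The simplest way to honor a deletion request is to keep the training set and retrain, and faster methods keep detailed statistics of it. Whatever is kept can be stolen. This led Huang and Canonne~\cite{HC23} to ask whether privacy and unlearning conflict. In quantitative form: \emph{how many deletions can be honored if everything that is kept must be differentially private?}

They work in the framework of Sekhari, Acharya, Kamath, and Suresh~\cite{SAKS21}. A learner $A$ processes a dataset $S$ of $n$ records. An unlearner $\bar A$ later receives a request $U\subseteq S$ along with whatever $A$ stored. It must return a model that is $(\eps,\delta)$-indistinguishable from one obtained from $S\setminus U$. The \emph{deletion capacity} is the largest $|U|$ that can be handled at excess population risk $\alpha$. One solution is to make $A$ private for groups of $|U|$ records and let $\bar A$ do nothing. For Lipschitz convex losses in $\R^d$, the capacity obtained in~\cite{HC23} for this passive approach is of order
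\begin{equation}\label{eq:passive}
  \frac{\eps\alpha n}{\sqrt{d\log(1/\delta)}}.
\end{equation}

This does not yet answer the question. The impossibility result of~\cite{HC23} is stated for all algorithms without side information, but its proof uses group privacy of $A$. That property follows from the unlearning guarantee when $\bar A$ leaves the model unchanged, and can fail otherwise. For their hard instance, a linear loss, one can store a noisy sum of the records and subtract the deleted ones. This is private and has capacity $\Omega(\alpha n)$ (Proposition~\ref{prop:needed}). So the factor $1/\sqrt d$ in~\eqref{eq:passive} could have been a cost of passivity, unrelated to privacy.

Subtraction, however, produces a model that did not exist at training time, and models are seldom used alone. They are fine-tuned or calibrated on other data, and the results depend on the model one started from. When that model changes, everything built on it has to be repaired, although the other data now survives only in a private summary. DP handles this kind of \emph{adaptive composition} automatically. We determine what it costs for unlearning.

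\subsection{Our contributions}

A \emph{pipeline} is a sequence of convex learning problems, each with its own data, in which the loss of a stage may depend on the models chosen at earlier stages. The \emph{state} of an algorithm consists of its models and all its side information. Our main result is that, for pipelines, the dependence on $\alpha$, $n$ and $d$ in~\eqref{eq:passive} is optimal among all algorithms with a private state.

\begin{theorem}[Unlearning for convex pipelines (Informal; see Theorems~\ref{thm:alg} and~\ref{thm:main})]
Let $\delta=n^{-4}$ and $\eps\le\ln n$. Let $n$ be large enough for private learning and at most $\exp(d^{\Omega(1)})$. Every pipeline of $1$-Lipschitz convex stages in the unit ball of $\R^d$ has an $(\eps,\delta)$-unlearning algorithm with an $(\eps,\delta)$-DP state and deletion capacity
\[
  \tilde\Omega\left(\frac{\alpha n}{\sqrt d}\right).
\]
Conversely, there is a pipeline of two linear stages, the second of them one-dimensional, for which every such algorithm has deletion capacity $\tilde O(\alpha n/\sqrt d)$.
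\end{theorem}

Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. The converse places no limit on the size of the state or on running time. It remains true when the first-stage data is stored in the clear, as long as the published model is private. Thus it applies to a provider who can retrain a private base model from scratch, serving a customer who keeps only a private summary of the fine-tuning data.

The bound needs both composition and privacy. Either stage of the hard pipeline, taken alone, has private capacity $\Omega(\alpha n)$. Without privacy, every pipeline has capacity $\Omega(\alpha^2n)$, using a few spare models and no stored records. At constant accuracy, therefore, privacy reduces the capacity by a factor of $\tilde\Theta(\sqrt d)$. Our algorithm also shows that the factor $\eps$ in~\eqref{eq:passive} can be removed by storing private side information.

\begin{theorem}[Unlearning for strongly convex pipelines (Informal; see Theorem~\ref{thm:main})]
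There is a pipeline of two strongly convex quadratic stages for which every $(\eps,\delta)$-unlearning algorithm with an $(\eps,\delta)$-DP state has deletion capacity $\tilde O(n\sqrt{\alpha}/\sqrt d)$.
\end{theorem}

For constant $\eps$ this matches the group-privacy rate of~\cite[Theorem 1.2]{HC23} up to logarithmic factors. The difficulty in both converses is that standard fingerprinting attacks on a $d$-dimensional mean give no contradiction to privacy once $n\gg\sqrt d$, which is the whole range of interest. We overcome this with a new attack.

\begin{theorem}[Multiscale tracing (Informal; see Theorem~\ref{thm:trace})]
There is a random population in the unit ball of $\R^d$, divided into nested subpopulations, with the following property. Any accurate DP estimate of its mean from $n\le\exp(d^{\Omega(1)})$ samples certifies, for $\Omega(\sqrt d/\log n)$ different subpopulations, that they were represented in the sample.
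\end{theorem}

A non-private estimate can be accurate while implicating only $O(\log n)$ subpopulations. Privacy forces a model to depend visibly on many groups of records, and the deletion of any one of these groups invalidates the model.

\subsection{Related work}

The closest works are~\cite{SAKS21,HC23}. The composition statements in~\cite{HC23} concern several unlearning steps applied to one trained model, whereas we compose the training procedures. Regehr, Kamath, and Lowy~\cite{RKL26} obtain nearly optimal unlearning risk for a single smooth strongly convex loss, with no privacy requirement on the state. Cherapanamjeri et al.~\cite{CGRSS25} prove space lower bounds for unlearning. Radi\'c, Singhal, and Sanyal~\cite{RSS26} bound the information that particular learners must memorize to support deletions.

Several recent papers study privacy together with deletion. Cohen, Kohen, Nissim, and Stemmer~\cite{CKNS26} show that a sequence of retrained models can expose the undeleted records. Kaplan et al.~\cite{KKMNS26} combine DP under continual observation with retroactivity, and show that the combination is free for linear statistics. Cohen et al.~\cite{CDK26} construct a function for which it is not free. The attacks in~\cite{CKNS26,CDK26} use deletions to change the correct answer repeatedly. In our setting there is one request, and the correct answer is a property of the population that never changes. The models trained before the request remain accurate after it.

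Our lower bound builds on fingerprinting and tracing~\cite{BUV14,DSSUV15}. Its last step adapts known ideas: fingerprinting for answers that the algorithm itself selects~\cite{SU17}, the use of Stein's identity~\cite{CWZ23} and of conjugate priors~\cite{Nar23}, and random query families~\cite{LT25}. To our knowledge, the tree of fingerprints, the flow argument and their use against deletion requests are new. Our algorithm borrows from Ullah et al.~\cite{UMRRA21} and Ullah and Arora~\cite{UA23} the idea of rejection sampling on a noisy training trajectory. Their algorithms return to the retained data after a rejection. Ours moves to a spare trajectory, and splits the noise so that the test can be run from a private state.

\subsection{Organization of the paper}

Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:main} states the results formally and outlines the main argument, and Section~\ref{sec:disc} discusses limitations and open questions. The appendices contain the proofs.

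\section{Preliminaries}\label{sec:prelims}

We write $\|\cdot\|$ for the Euclidean norm and $\B^d$ for the closed unit ball of $\R^d$. The function $\sgn$ acts coordinatewise, with $\sgn(0)=1$. The letters $c$ and $C$ denote a sufficiently small and a sufficiently large positive absolute constant.

\subsection{Differential Privacy}

We write $X\approx_{\eps,\delta}Y$ if $\Pr[X\in E]\le e^\eps\Pr[Y\in E]+\delta$ for every event $E$, and likewise with $X$ and $Y$ exchanged. A dataset is an array of slots, each of which holds a record or is blank. Two datasets are \emph{neighbors} if they differ in one slot.

\begin{definition}[Differential privacy~\cite{DMNS06}]
An algorithm $A$ is \emph{$(\eps,\delta)$-DP} if $A(S)\approx_{\eps,\delta}A(S')$ for all neighbors $S,S'$.
\end{definition}

Our impossibility results use only neighbors in which one record is replaced by another. Our algorithms use the following consequence of zero-concentrated DP.

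\begin{proposition}[Gaussian composition~\cite{BS16}]\label{prop:gauss}
Suppose an algorithm releases adaptively chosen vector statistics, each with independent $\cN(0,\sigma^2I)$ noise. Suppose each slot enters a fixed set of at most $K$ of the statistics, and changes each by at most $2$ in norm. Then the algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for $\rho=2K/\sigma^2$ and all $\delta\in(0,1)$.
\end{proposition}

\subsection{Learning}

\begin{definition}[Pipeline]
A \emph{$k$-stage pipeline} consists of record spaces $\cX_j$, closed convex sets $\cW_j\subseteq\B^d$, and measurable losses $f_j(w;w_{<j},x)$, for $j=1,\dots,k$. Here $w\in\cW_j$, $x\in\cX_j$, and $w_{<j}$ lists the models of the earlier stages. Each $f_j$ is convex and $1$-Lipschitz in $w$, and $\nabla f_j$ denotes a fixed measurable choice of subgradient of norm at most $1$.
\end{definition}

The training data is $S=(S_1,\dots,S_k)$, where the $S_j\sim\cD_j^n$ are independent and the $\cD_j$ are unknown. Put $F_j(w;w_{<j})=\E_{x\sim\cD_j}f_j(w;w_{<j},x)$. The \emph{excess risk} of stage $j$ is
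\[
  \exc_j(w_1,\dots,w_k)=F_j(w_j;w_{<j})-\min_{w\in\cW_j}F_j(w;w_{<j}).
\]
Thus each model is judged together with the earlier models that are actually output. The case $k=1$ is the setting of~\cite{HC23}.

\subsection{Unlearning}

A \emph{scheme} is a pair $(A,\bar A)$ of randomized algorithms. The \emph{state} $A(S)$ includes the trained models and any side information. A request $U$ is a set of slots together with their records, and $S\setminus U$ is $S$ with those slots blanked. The unlearner returns a tuple of models $\bar A(U,A(S))$.

\begin{definition}[$(\eps,\delta)$-unlearning~\cite{SAKS21}]
A scheme is \emph{$(\eps,\delta)$-unlearning for $m$ deletions} if, for every $S$ without blanks and every request with $|U|\le m$,
\[
  \bar A(U,A(S))\approx_{\eps,\delta}\bar A(\emptyset,A(S\setminus U)).
\]
\end{definition}

\begin{definition}[Deletion capacity]
A scheme is \emph{$\alpha$-accurate for $m$ deletions} if, for all $\cD_1,\dots,\cD_k$ and all $j$,
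\[
  \E_S\Big[\max_{|U|\le m}\E_{A,\bar A}\big[\exc_j(\bar A(U,A(S)))\big]\Big]\le\alpha .
\]
Its \emph{deletion capacity} $m^{A,\bar A}_{\eps,\delta}(\alpha)$ is the largest $m$ for which it is both $(\eps,\delta)$-unlearning and $\alpha$-accurate, or $0$ if there is none.
\end{definition}

The request may depend on the data but not on the coins of the scheme. Allowing it to depend on the coins would only strengthen the hypothesis of our impossibility results.

\begin{definition}[Private schemes]
A scheme has an \emph{$(\eps,\delta)$-private state} if $A$ is $(\eps,\delta)$-DP. It has \emph{$(\eps,\delta)$-private outputs} if $S\mapsto\bar A(\emptyset,A(S))$ is $(\eps,\delta)$-DP.
\end{definition}

By post-processing, a private state implies private outputs.

\section{Main result}\label{sec:main}

We state the two sides of the capacity bound, and then the tools behind the second.

\begin{theorem}[Deletion capacity with a private state, Lower Bound]\label{thm:alg}
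Let $\eps\in(0,1]$, $\delta\in(0,1/2]$ and $\lambda=\ln(2/\delta)$. For every pipeline and every $m\ge1$, there is a scheme with an $(\eps,\delta)$-private state that is $(0,\delta)$-unlearning and $\alpha$-accurate for $m$ deletions, where
\[
  \alpha=O\left(\frac1{\sqrt n}+\frac{\lambda\sqrt d}{\eps n}+\frac{m\sqrt{d\lambda}}{n}\right).
\]
The constant does not depend on the number of stages. In particular, whenever $n\ge C(\alpha^{-2}+\lambda\sqrt d/(\eps\alpha))$, some such scheme has $m^{A,\bar A}_{0,\delta}(\alpha)\ge c\,\alpha n/\sqrt{d\lambda}$.
\end{theorem}

The negative results hold under the following assumptions:
\begin{equation}\label{eq:range}
  n\ge C,\qquad d\ge C\ln^4n,\qquad 0\le\eps\le\ln n,\qquad
  0\le\delta\le\frac{c\,e^{-\eps}}{n\sqrt d},\qquad 0<\alpha\le c .
\end{equation}
The hard pipelines have $\cW_1=\cX_1=\B^d$, $\cW_2=[-1,1]$ and $\cX_2=\R^M$, where $M=O(dn^2e^{2\eps})$. They use a fixed family of unit vectors $a_u\in\R^M$ indexed by $u\in\{\pm1\}^d$. The \emph{linear} and the \emph{quadratic} pipeline are, respectively,
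\begin{align}
 f_1(w;x)&=-\langle w,x\rangle, & f_2(b;w_1,y)&=-b\,\sgn\langle a_{\sgn(w_1)},y\rangle; \label{eq:lin}\\
 f_1(w;x)&=\tfrac14\|w-x\|^2, & f_2(b;w_1,y)&=\tfrac14\big(b-\sgn\langle a_{\sgn(w_1)},y\rangle\big)^2. \label{eq:quad}
\end{align}
The first stage of~\eqref{eq:lin} is the loss used in~\cite{HC23}. The second stage asks which side of a hyperplane holds most of the second population, and the signs of the first model determine the hyperplane.

\begin{theorem}[Deletion capacity with a private state, Upper Bound]\label{thm:main}
Assume~\eqref{eq:range}. The vectors $a_u$ can be chosen so that every scheme with an $(\eps,\delta)$-private state satisfies
\[
  m^{A,\bar A}_{\eps,\delta}(\alpha)\le C\,\frac{\alpha\,n\ln^3n}{\sqrt d}\ \text{ for~\eqref{eq:lin}},
  \qquad
  m^{A,\bar A}_{\eps,\delta}(\alpha)\le C\,\frac{\sqrt\alpha\,n\ln^3n}{\sqrt d}\ \text{ for~\eqref{eq:quad}}.
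\]
The same bounds hold if the scheme has $(\eps,\delta)$-private outputs and its state is $(\eps,\delta)$-DP only with respect to the slots of $S_2$.
\end{theorem}

The hard first-stage population is a branching random walk. Put
\[
  \nu=10^{-10},\qquad H=\lceil3\log_2n\rceil,\qquad s=\nu/\sqrt H,\qquad \tau=4\sqrt{\ln n}.
\]
Take the complete binary tree of depth $H$ with root $o$, and give each node $v$ an independent vector $g_v\sim\cN(0,I_d)$. Write $v\preceq\ell$ if $v$ lies on the path from $o$ to the leaf $\ell$, endpoints included, and say then that $\ell$ is \emph{below} $v$. The record of the leaf $\ell$ is
\begin{equation}\label{eq:tree}
  x_\ell=\frac{\sgn(z_\ell)}{\sqrt d},\qquad\text{where}\quad z_\ell=g_o+s\sum_{o\ne v\preceq\ell}g_v .
\end{equation}
The \emph{score} of a node $v$ against $u\in\{\pm1\}^d$ is $r_v(u)=\langle u,g_v\rangle/\sqrt d$. We say that $u$ \emph{accuses} $v\ne o$ if $r_v(u)>\tau$.

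\begin{theorem}[Multiscale tracing]\label{thm:trace}
Assume~\eqref{eq:range}. Let an $(\eps,\delta)$-DP algorithm receive the records of $n$ independent uniform leaves and output $u\in\{\pm1\}^d$. With probability at least $1-1/n-n\delta$, both of the following hold.
\begin{enumerate}
\item Every accused node has a sampled leaf below it.
\item If $\langle u,g_o\rangle\ge d/2$, then $u$ accuses at least $c\sqrt d/\ln n$ nodes.
\end{enumerate}
\end{theorem}

The reason is that the scores form a \emph{flow} on the tree, up to an error of $\tau$ at each node. Accuracy sends about $s\sqrt d/2$ units out of the root. Privacy lets no leaf absorb more than $2\tau$ units. A large flow on a binary tree can be divided into such small pieces only by branching many times while it is still large, and the nodes where it does so are accused. The algorithm may choose the depths at which this happens, but it cannot avoid it.

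Now mark each non-root node with a small probability $p$, and delete the records below the marked nodes. In expectation this removes at most a $pH$ fraction of the data. A retrained model does not accuse marked nodes, so the unlearned model must not accuse them either. A given model with many accusations passes this test with probability $\exp(-\Omega(p\sqrt d/\ln n))$. Hence the unlearned model cannot be prepared in advance. This already extends the impossibility result of~\cite{HC23} from one stored model to a list of them.

\begin{theorem}[Deletion capacity from prepared models, Upper Bound]\label{thm:list}
Assume~\eqref{eq:range}, and consider the single loss $-\langle w,x\rangle$ on $\B^d$. Suppose a scheme has $(\eps,\delta)$-private outputs and an arbitrary state. Suppose the state includes a list of $L\le\exp(c\sqrt d/\ln n)$ models, one of which $\bar A$ always returns. Then
\[
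  m^{A,\bar A}_{\eps,\delta}(\alpha)\le C\,\frac{\alpha\,n\ln^2n\,\ln(2L)}{\sqrt d}.
\]
\end{theorem}

The second stage removes the assumption that there is a list. Each sign pattern $u$ poses a different question about $\cD_2$. We show that a private state can be informative about only $O(n^2e^{2\eps})$ of these questions, even when it chooses them after seeing the data. The unlearned sign pattern is spread over many more values than that, so the second stage fails.

Finally, two standard constructions show that Theorem~\ref{thm:main} needs both the second stage and privacy.

\begin{proposition}[Removing composition or privacy]\label{prop:needed}
Let $\eps,\delta,\lambda$ be as in Theorem~\ref{thm:alg}, let $\alpha\in(0,1]$, and let $n\ge C/\alpha^2$.
\begin{enumerate}
\item For the single loss $-\langle w,x\rangle$ on $\B^d$ and $n\ge C\sqrt{d\lambda}/(\eps\alpha)$, there is a scheme whose state is one $(\eps,\delta)$-DP model and which has $m^{A,\bar A}_{0,0}(\alpha)\ge c\,\alpha n$.
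\item For every pipeline there is a non-private scheme with $m^{A,\bar A}_{0,\delta}(\alpha)\ge c\,\alpha^2n$. It stores only $O(\lambda)$ tuples of models and the positions of the slots used to train them.
\end{enumerate}
\end{proposition}

\section{Discussion and future work}\label{sec:disc}

We have determined, up to logarithmic factors, the worst-case deletion capacity of convex pipelines with a private state, for every number of stages $k\ge2$. The upper bound also bears on the question in~\cite{HC23} about pan-privacy~\cite{DNPRY10}. A pan-private online algorithm has a private state when training ends. Theorem~\ref{thm:main} therefore limits the total number of records it can unlearn afterwards, however the requests are scheduled.

Three limitations remain. For $\delta=n^{-4}$, our two bounds differ by a factor of order $\log^{3.5}n$. The second-stage records of the hard pipeline have dimension polynomial in $n$. We expect some such growth to be necessary, since for short records private multiplicative weights~\cite{HR10} can answer all $2^d$ second-stage questions at once. Finally, the second stage depends discontinuously on the first model. It would be useful to know the capacity as a function of a Lipschitz constant for this dependence.

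\paragraph{A closing remark.} Theorem~\ref{thm:main} is a worst-case statement, and particular pipelines may allow many more deletions. It concerns what a designer can promise without knowing how a private model will be used later. For that purpose, and for constant $\eps$, training with group privacy and ignoring the requests is within logarithmic factors of the best possible method.

\appendix

\section{Proof of Theorem~\ref{thm:alg} (Lower Bound)}

Put $N=n^2$, $R=\lceil4\lambda\rceil$, $\sigma_0^2=18RN\lambda/\eps^2$ and $\sigma_1^2=8\lambda Nm^2$. The step size $\eta$ is chosen at the end.

\paragraph{The scheme.} A \emph{run} trains the stages in order. In stage $j$ it starts from a fixed $w^1\in\cW_j$ and, for $t=1,\dots,N$, computes
\[
  b_t=\sum_{x\in S_j}\nabla f_j(w^t;w_{<j},x)+\xi_t,\qquad
  a_t=b_t+\zeta_t,\qquad
  w^{t+1}=\Pi_{\cW_j}\Big(w^t-\frac\eta n\,a_t\Big).
\]
Here $\xi_t\sim\cN(0,\sigma_0^2I_d)$ and $\zeta_t\sim\cN(0,\sigma_1^2I_d)$ are independent, $\Pi$ is Euclidean projection, and blank slots are skipped. The model $w_j$ is the average of $w^1,\dots,w^N$. The learner $A$ makes $R$ independent runs and stores all pairs $(b_t,a_t)$. These determine the iterates, the models and the vectors $\zeta_t$.

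Given $U$, the unlearner computes for each run the vectors $\Delta_t=\sum_{x\in U\cap S_j}\nabla f_j(w^t;w_{<j},x)$ and the number
\[
  \Lambda=\prod\exp\left(\frac{\|\zeta_t\|^2-\|\zeta_t+\Delta_t\|^2}{2\sigma_1^2}\right),
\]
where the product is over all steps of all stages. It accepts the run with probability $\min(1,\Lambda/e)$. It returns the models of the first accepted run. If no run is accepted, or if $U=\emptyset$, it returns those of the first run.

\paragraph{Privacy.} Each slot enters $RN$ of the statistics $b_t$, and everything else is post-processing. Proposition~\ref{prop:gauss} applies with $\rho=\eps^2/(9\lambda)$, and $\rho+2\sqrt{\rho\lambda}\le\eps$.

\paragraph{Unlearning.} Fix $S$ and a nonempty $U$ with $|U|\le m$. Let $P$ be the law of the sequence $(b_t-\Delta_t,a_t)$ in a run on $S$. Let $Q$ be the law of the sequence $(b_t,a_t)$ in a run on $S\setminus U$. Denote the coordinates by $(b'_t,a_t)$ in both cases. Under both laws the iterates, and hence $\Delta_t$, are the same functions of the earlier $a$'s. Also, $b'_t$ has the same conditional law given the past. Given the past and $b'_t$, the vector $a_t$ is $\cN(b'_t+\Delta_t,\sigma_1^2I)$ under $P$ and $\cN(b'_t,\sigma_1^2I)$ under $Q$. Therefore $\Lambda=dQ/dP$, and
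\[
  \ln\Lambda=-\sum\frac{\langle a_t-b'_t,\Delta_t\rangle}{\sigma_1^2}+\sum\frac{\|\Delta_t\|^2}{2\sigma_1^2}.
\]
We have $\sum\|\Delta_t\|^2/\sigma_1^2\le N\sum_j|U\cap S_j|^2/\sigma_1^2\le1/(8\lambda)$. So the second sum is at most $1/16$. Under $Q$, the first term is a martingale with conditionally Gaussian increments and total conditional variance at most $1/(8\lambda)$. It exceeds $1/2$ with probability at most $e^{-\lambda}$. Hence $Q[\Lambda>e]\le\delta/2$.

The measure $Q'=\min(eP,Q)$ thus has total mass $q\ge1-\delta/2\ge3/4$. Each run is accepted with probability $q/e\ge1/4$, and an accepted run has law $Q'/q$. Both $Q'/q$ and $Q$ dominate $Q'$, so their total variation distance is at most $\delta/2$. All runs are rejected with probability at most $(3/4)^R\le\delta/2$. Since $\bar A(\emptyset,A(S\setminus U))$ returns the models of a run with law $Q$, the scheme is $(0,\delta)$-unlearning.

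\paragraph{Accuracy.} For every request, the law of the returned run is at most $(e/q+1)P\le5P$. Under $P$ the models are those of an ordinary run on $S$, whatever $U$ is. Excess risk is nonnegative, so it suffices to bound its expectation for one ordinary run.

Fix a stage $j$ and condition on $w_{<j}$, which is independent of $S_j$. Put $V=(\sigma_0^2+\sigma_1^2)/n^2$. The direction $a_t/n$ is an unbiased estimate of a subgradient of the empirical risk, with second moment at most $1+dV$. The standard bound for projected stochastic subgradient descent on a set of diameter $2$ gives expected excess empirical risk at most $2/(\eta N)+\eta(1+dV)/2$.

For generalization we follow the stability argument of~\cite{BFGT20}. Run the stage with the same noise on two datasets that differ in one record, and let $D_t$ be the distance between the iterates. Projection is nonexpansive and subgradients are monotone, so
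\[
  D_{t+1}^2\le D_t^2+4\eta D_t/n+4\eta^2 .
\]
For $D=\max_tD_t$, summing gives $D^2\le4\eta nD+4\eta^2n^2$, and so $D\le5\eta n$. The loss is $1$-Lipschitz, so the expected gap between population and empirical risk is at most $5\eta n$~\cite{BE02}. The expected excess population risk is therefore at most $2/(\eta n^2)+\eta(6n+dV)$. Taking $\eta=1/(n\sqrt{6n+dV})$ makes this $3\sqrt{6n+dV}/n$. Since $V=O(\lambda^2/\eps^2+\lambda m^2)$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:main} (Upper Bound)}

Throughout, we assume~\eqref{eq:range} and use the tree of~\eqref{eq:tree}. Write $g=(g_v)_v$ and $h=s\sqrt d/(8\tau)$. The tree has fewer than $4n^3$ nodes, and
\begin{equation}\label{eq:numbers}
  H\le5\ln n,\qquad h\ge\frac{\nu\sqrt d}{72\ln n}\ge5\ln n,\qquad \Pr[\cN(0,1)>\tau]\le n^{-8}.
\end{equation}

For $\gamma\in(0,1]$, let $\cD_1$ be the distribution that returns $x_\ell$ for a uniform leaf $\ell$ with probability $\gamma$, and returns $0$ otherwise. We generate $S_1$ from independent \emph{labels} $\ell_1,\dots,\ell_n$, which are also independent of $g$. Each label is a uniform leaf with probability $\gamma$. Otherwise it is a dummy symbol, whose record is $0$ and which is below no node. The labels are \emph{distinct} if no leaf occurs twice. This fails with probability at most $n^2/2^{H+1}\le1/(2n)$.

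\subsection{Tracing}

\begin{lemma}[Soundness]\label{lem:sound}
Fix distinct labels and a set $J$ of slots of $S_1$. Call a node $v\ne o$ \emph{innocent} if it is a leaf, or if no label $\ell_i$ with $i\notin J$ is below it. Let $u\in\{\pm1\}^d$ be computed by an $(\eps,\delta)$-DP algorithm from $S_1$ with the slots in $J$ blanked, together with any data independent of $g$. Then $u$ accuses an innocent node with probability at most $4n^{-4}+n\delta$.
\end{lemma}

\begin{proof}
Let $v$ be innocent. If no retained label is below $v$, then $u$ is independent of $g_v$. So $r_v(u)\sim\cN(0,1)$, and $v$ is accused with probability at most $n^{-8}$.

Otherwise $v=\ell_i$ for exactly one $i\notin J$, and $g_v$ affects only slot $i$. Let $u'$ be the output when that slot is recomputed with an independent copy of $g_v$. Then $u'$ is independent of $g_v$. Given $g$, the copy and the other data, the two inputs are neighbors. Hence
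\[
  \Pr[r_v(u)>\tau]\le e^\eps\Pr[r_v(u')>\tau]+\delta\le n^{-7}+\delta .
\]
At most $n$ nodes are of this second kind, and a union bound finishes the proof.
\end{proof}

The next lemma makes no privacy assumption.

\begin{lemma}[Scores form a flow]\label{lem:flow}
Fix the labels, and let $u\in\{\pm1\}^d$ be computed from $S_1$ and randomness independent of $g$. Except with probability $8n^{-5}$, the following holds: if $\langle u,g_o\rangle\ge d/2$ and $u$ accuses no leaf, then $u$ accuses at least $h$ nodes.
\end{lemma}

\begin{proof}
Let $G$ be the matrix with rows $g_v$. Let $B$ have one row for each slot $i$ whose label is a leaf, with entries $B_{i,o}=1$ and $B_{i,v}=s\,\mathbf 1\{v\preceq\ell_i\}$ for $v\ne o$. The rows of $BG$ are the vectors $z_{\ell_i}$, so $BG$ determines $S_1$.

Let $P$ be the orthogonal projection onto the row space of $B$. The columns of $G$ are independent standard Gaussian vectors, so $PG$ and $(I-P)G$ are independent. Since $BG=BPG$, the output $u$ is independent of $(I-P)G$. The vector of scores is $r=Gu/\sqrt d$. Put $\hat r=Pr$. Given $u$, the difference $r-\hat r=(I-P)Gu/\sqrt d$ has law $\cN(0,I-P)$, whose coordinates have variance at most $1$. So, except with probability $4n^3\cdot2n^{-8}$,
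\begin{equation}\label{eq:close}
  |r_v-\hat r_v|\le\tau\quad\text{for every node }v .
\end{equation}
As $\hat r$ lies in the row space of $B$, there are reals $\beta_i$ with
\begin{equation}\label{eq:flow}
  \hat r_o=\sum_i\beta_i,\qquad \hat r_v=s\sum_{i:\,v\preceq\ell_i}\beta_i\quad(v\ne o).
\end{equation}

Assume~\eqref{eq:close} and the two hypotheses of the lemma. Let $K$ consist of $o$ and of each node $v$ such that all non-root nodes on the path from $o$ to $v$, including $v$, have $\hat r>2\tau$. Every node of $K\setminus\{o\}$ is accused, so $K$ contains no leaf. Let $\partial K$ be the set of nodes outside $K$ whose parent is in $K$. The tree is binary, so $|\partial K|=|K|+1$. Every leaf is below exactly one node of $\partial K$, and $\hat r_v\le2\tau$ for $v\in\partial K$. By~\eqref{eq:flow},
\[
  s\left(\frac{\sqrt d}2-\tau\right)\le s\,\hat r_o=\sum_{v\in\partial K}\hat r_v\le2\tau\,(|K|+1).
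\]
The number of accused nodes is therefore at least $|K|-1\ge2h-s/2-2\ge h$.
\end{proof}

\subsection{The unlearned model is unpredictable}

Consider any pipeline whose first stage is that of~\eqref{eq:lin} or~\eqref{eq:quad}. Take $\gamma=\alpha/\nu$ in the first case and $\gamma=\sqrt{\alpha/\nu}$ in the second. The distributions of any later stages may be random, but they and their samples are independent of $g$ and of the labels.

Fix $L\ge2$ with $\ln L\le h$, and let $p=(\ln L)/h$. After training, \emph{mark} each node $v\ne o$ with probability $p$, independently of everything else. Let $J$ be the set of slots of $S_1$ whose label is below a marked node. Request the deletion of $J$ if $|J|\le m$, and make the empty request otherwise. Let $w_1$ be the first-stage model that $\bar A$ returns, and put $u=\sgn(w_1)$. Define the event
\[
  \cG=\{u\text{ accuses at least }h\text{ nodes, and accuses no marked node}\}.
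\]

\begin{lemma}[Unpredictability]\label{lem:spread}
Suppose the scheme has $(\eps,\delta)$-private outputs, and is $(\eps,\delta)$-unlearning and $\alpha$-accurate for $m$ deletions, where $m\ge100\,\gamma nH(\ln L)/h$. Then:
\begin{enumerate}
\item[(a)] $\Pr[\cG]\ge0.9$.
\item[(b)] For each $u_0\in\{\pm1\}^d$, the event $\cG\cap\{u=u_0\}$ has probability at most $1/L$ given $g$, the labels and the state.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), the set of nodes accused by $u_0$ is determined by $g$. The event requires that this set have at least $h$ elements, none of them marked. The marks are independent of the conditioning, so the probability is at most $(1-p)^h\le1/L$. We prove (a) in three steps.

\emph{Step 1: $u$ is correlated with $g_o$.} Put $x_o=\sgn(g_o)/\sqrt d$ and $\mu=2^{-H}\sum_\ell x_\ell$, so that $\cD_1$ has mean $\gamma\mu$. For each leaf, $z_\ell-g_o\sim\cN(0,\nu^2I)$ is independent of $g_o$. Hence a coordinate of $x_\ell$ differs from that of $x_o$ with probability $\arctan(\nu)/\pi$. By Jensen's inequality, $\E\|\mu-x_o\|^2\le4\nu/\pi\le2\nu$.

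Given the distributions and the data, the request is independent of the coins of the scheme. Accuracy therefore gives $\E[\exc_1]\le\alpha$. Let $\kappa$ be the fraction of coordinates in which $u$ and $\sgn(g_o)$ differ. Then $\kappa\le\|tw_1-x_o\|^2$ for every $t>0$. In the linear case $\exc_1=\gamma(\|\mu\|-\langle w_1,\mu\rangle)$, and
\[
  \kappa\le\|w_1-x_o\|^2\le2\big(1-\langle w_1,x_o\rangle\big)\le\frac{2\exc_1}\gamma+4\|\mu-x_o\| .
\]
In the quadratic case $\exc_1=\|w_1-\gamma\mu\|^2/4$, and
\[
  \kappa\le\|w_1/\gamma-x_o\|^2\le\frac{8\exc_1}{\gamma^2}+2\|\mu-x_o\|^2 .
\]
Either way $\E\kappa\le8\sqrt\nu$, so $\Pr[\kappa>0.01]\le0.008$. By Chebyshev's inequality, $\|g_o\|_1\ge0.75d$ and $\|g_o\|\le1.2\sqrt d$ except with probability $O(1/d)$. When all three bounds hold, Cauchy--Schwarz gives
\[
  \langle u,g_o\rangle\ge\|g_o\|_1-2\sqrt{\kappa d}\,\|g_o\|\ge d/2 .
\]
So $\langle u,g_o\rangle\ge d/2$ with probability at least $0.99$.

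\emph{Step 2: $u$ accuses no leaf and no marked node.} Condition on distinct labels and on marks with $|J|\le m$, and let $U$ be the request. Leaves and marked nodes are innocent in the sense of Lemma~\ref{lem:sound}. The reference output $\bar A(\emptyset,A(S\setminus U))$ is an $(\eps,\delta)$-DP function of $S\setminus U$. So the sign vector of its first model accuses an innocent node with probability at most $4n^{-4}+n\delta$.

Once $g$ and the data are also fixed, accusing an innocent node is a fixed property of the output. We apply the unlearning inequality to this property and then average over $g$ and the data. It follows that $u$ accuses an innocent node with probability at most
\[
  e^\eps(4n^{-4}+n\delta)+\delta\le4n^{-3}+2c .
\]

\emph{Step 3: combining the bounds.} We have $\E|J|\le\gamma nHp\le m/100$, so $|J|>m$ has probability at most $0.01$. Given the labels, $u$ is computed from $S_1$ and from randomness independent of $g$, namely the marks, the later datasets and the coins. So Lemma~\ref{lem:flow} applies to $u$. Adding the failure probabilities gives
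\[
  1-\Pr[\cG]\le\frac1{2n}+0.01+0.01+(4n^{-3}+2c)+8n^{-5}\le0.1 .\qedhere
\]
\end{proof}

\subsection{A private state answers few questions}

\begin{lemma}[Choice of the hyperplanes]\label{lem:vectors}
For every integer $L\ge1$ and $M=4dL$, there are unit vectors $a_u\in\R^M$, $u\in\{\pm1\}^d$, such that $\|\sum_uq_ua_u\|\le2/\sqrt L$ whenever $\|q\|_1\le1$ and $\|q\|_\infty\le1/L$.
\end{lemma}

\begin{proof}
The extreme points of this set of vectors $q$ have at most $L$ nonzero entries, each equal to $\pm1/L$. So it suffices that every signed sum $Y$ of at most $L$ of the vectors, with distinct indices, has $\|Y\|^2\le4L$. There are at most $(2^{d+1}+1)^L\le e^{dL}$ such sums.

Choose the $a_u$ independently and uniformly from $\{\pm1/\sqrt M\}^M$. The coordinates $Y_j$ of a fixed sum are independent and sub-Gaussian with variance proxy $L/M$, so $\E\exp(MY_j^2/(4L))\le\sqrt2$. Hence $\Pr[\|Y\|^2>4L]\le2^{M/2}e^{-M}\le e^{-2dL}$. A union bound finishes the proof.
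\end{proof}

Fix these vectors. Let $\theta\sim\cN(0,I_M)$ and $\cD_2=\cN(\theta,I_M)$, and write the records of $S_2$ as $y_i=\theta+\xi_i$. Put $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Then $\E_{y\sim\cD_2}\sgn\langle a_u,y\rangle=\psi(\langle a_u,\theta\rangle)$. So models with $\sgn(w_1)=u$ and $w_2=b$ have $\exc_2=E_b(\langle a_u,\theta\rangle)$, where
\[
  E_b(t)=|\psi(t)|-b\,\psi(t)\ \text{ for~\eqref{eq:lin}},\qquad
  E_b(t)=\tfrac14\big(b-\psi(t)\big)^2\ \text{ for~\eqref{eq:quad}}.
\]
In both cases $E_b$ is continuous with values in $[0,2]$. Let $\bar E_b=\E\,E_b(Z)$ for $Z\sim\cN(0,1)$. Since $\psi(Z)$ is uniform on $[-1,1]$, we have $\bar E_b=1/2$ in the linear case and $\bar E_b\ge1/12$ in the quadratic case. These are the risks of answering without looking at $S_2$.

\begin{lemma}[Spread-out questions]\label{lem:stein}
Let $T$ be the output of an $(\eps,\delta)$-DP algorithm on $y_1,\dots,y_n$. For each value of $T$, let $\pi_T$ be a measure of total mass at most $1$ on pairs $(u,b)\in\{\pm1\}^d\times[-1,1]$, depending measurably on $T$. Suppose $\pi_T$ gives mass at most $1/L$ to each value of $u$. Then
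\[
  \left|\E\int\big(E_b(\langle a_u,\theta\rangle)-\bar E_b\big)\,d\pi_T(u,b)\right|
  \le\frac{12\,ne^\eps}{\sqrt L}+12\,n\delta\sqrt d .
\]
\end{lemma}

\begin{proof}
Stein's equation $\varphi_b'(t)-t\varphi_b(t)=E_b(t)-\bar E_b$ has the solution
\[
  \varphi_b(t)=e^{t^2/2}\int_{-\infty}^t\big(E_b(x)-\bar E_b\big)e^{-x^2/2}\,dx .
\]
By~\cite[Lemma 2.4]{CGS11}, $\|\varphi_b\|_\infty\le\sqrt{\pi/2}\,\|E_b-\bar E_b\|_\infty\le3$ and $\|\varphi_b'\|_\infty\le2\|E_b-\bar E_b\|_\infty\le4$. Define a vector field on $\R^M$ by
\[
  \Gamma_T(\vartheta)=\int\varphi_b(\langle a_u,\vartheta\rangle)\,a_u\,d\pi_T(u,b).
\]
It has bounded continuous derivatives. By Lemma~\ref{lem:vectors}, its norm is everywhere at most $\omega:=6/\sqrt L$. Since $\|a_u\|=1$,
\begin{equation}\label{eq:div}
  \int\big(E_b(\langle a_u,\theta\rangle)-\bar E_b\big)\,d\pi_T
  =\operatorname{div}\Gamma_T(\theta)-\langle\theta,\Gamma_T(\theta)\rangle .
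\end{equation}
Given $y_1,\dots,y_n$ and $T$, the law of $\theta$ is $\cN\big(\sum_iy_i/(n+1),\,I/(n+1)\big)$. Gaussian integration by parts under this law gives
\[
  \E\operatorname{div}\Gamma_T(\theta)
  =\E\Big\langle(n+1)\theta-\sum_iy_i,\ \Gamma_T(\theta)\Big\rangle
  =\E\Big\langle\theta-\sum_i\xi_i,\ \Gamma_T(\theta)\Big\rangle .
\]
So the expectation of~\eqref{eq:div} equals $-\sum_i\E\langle\xi_i,\Gamma_T(\theta)\rangle$.

Fix $i$, and put $X=|\langle\xi_i,\Gamma_T(\theta)\rangle|$. Let $T'$ be the output when $y_i$ is replaced by a fresh sample from $\cD_2$, and put $X'=|\langle\xi_i,\Gamma_{T'}(\theta)\rangle|$. The vector $\xi_i$ is independent of $(\theta,T')$, so $\E X'\le\omega$. Privacy, applied conditionally on $\theta$ and all the samples, gives $\Pr[X>x]\le e^\eps\Pr[X'>x]+\delta$ for every $x$. Integrating over $0\le x\le\omega\sqrt M$,
\[
  \E\min(X,\omega\sqrt M)\le e^\eps\omega+\delta\omega\sqrt M .
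\]
Since $X\le\omega\|\xi_i\|$, we also have
\[
  \E(X-\omega\sqrt M)_+\le\omega\,\frac{\E\big|\|\xi_i\|^2-M\big|}{2\sqrt M}\le\omega .
\]
Thus $\E X\le2e^\eps\omega+\delta\omega\sqrt M=12e^\eps/\sqrt L+12\delta\sqrt d$. Summing over $i$ proves the lemma.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat a scheme with private outputs whose state is private with respect to $S_2$. Take $L=\lceil(1200\,ne^\eps)^2\rceil$ and the vectors of Lemma~\ref{lem:vectors}. Then $\ln L\le5\ln n\le h$. By~\eqref{eq:numbers},
\[
  \frac{100\,\gamma nH\ln L}{h}\le\frac{180000}{\nu}\cdot\frac{\gamma\,n\ln^3n}{\sqrt d}.
\]
Suppose the scheme is $(\eps,\delta)$-unlearning and $\alpha$-accurate for some $m$ above the claimed bound. By the choice of $\gamma$, Lemma~\ref{lem:spread} applies. Run its experiment with the random $\cD_2$ defined above, and let $(w_1,w_2)$ be the unlearned models.

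Condition on $g$ and the labels, which fixes $S_1$. The state $T=A(S_1,S_2)$ is then an $(\eps,\delta)$-DP function of $y_1,\dots,y_n$. Define
\[
  \pi_T(\,\cdot\,)=\Pr\big[\,\cG\text{ holds and }(u,w_2)\in\cdot\ \big|\ g,\ \text{labels},\ T\,\big].
\]
The request contains only records of $S_1$. So the randomness left in this definition consists of the marks and the coins of $\bar A$, and these are independent of $(\theta,S_2,T)$. By Lemma~\ref{lem:spread}(b), $\pi_T$ gives mass at most $1/L$ to each $u$. We apply Lemma~\ref{lem:stein} and average over $g$ and the labels, which gives
\[
  \E\big[\mathbf 1_{\cG}\,(\exc_2-\bar E_{w_2})\big]\ge-0.01-12c\ge-0.02 .
\]
Since $\exc_2\ge0$ and $\bar E_{w_2}\ge1/12$, Lemma~\ref{lem:spread}(a) now yields
\[
  \E[\exc_2]\ge\frac{0.9}{12}-0.02>0.05>\alpha .
\]
But accuracy gives $\E[\exc_2]\le\alpha$ for each fixed $(g,\theta)$, and hence on average. This is a contradiction.
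\end{proof}

For the linear pipeline the same computation gives $\E[\exc_2]\ge0.43$, whereas discarding $S_2$ altogether gives $1/2$.

\section{Proof of Theorems~\ref{thm:trace} and~\ref{thm:list}}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Take $\gamma=1$ and $J=\emptyset$. Except with probability
\[
  \frac1{2n}+(4n^{-4}+n\delta)+8n^{-5}\le\frac1n+n\delta,
\]
the labels are distinct, no innocent node is accused (Lemma~\ref{lem:sound}), and the implication of Lemma~\ref{lem:flow} holds. Nodes with no sampled leaf below them are innocent, which gives the first claim. Leaves are innocent too, so the second claim follows from Lemma~\ref{lem:flow} and~\eqref{eq:numbers}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
By~\eqref{eq:numbers}, $\ln(2L)\le h$. If the capacity exceeds the claimed bound, then Lemma~\ref{lem:spread} applies with $2L$ in place of $L$. Given the state, $u$ takes at most $L$ values. Part (b) of the lemma then gives $\Pr[\cG]\le1/2$, which contradicts part (a).
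\end{proof}

\section{Proof of Proposition~\ref{prop:needed}}

\paragraph{A single linear stage.} This is the folklore subtraction scheme; see also~\cite{KKMNS26}. Let $y=\sum_{x\in S}x+\cN(0,\sigma^2I_d)$ with $\sigma^2=18\lambda/\eps^2$. This vector is $(\eps,\delta)$-DP by Proposition~\ref{prop:gauss}. Store only the model $y/\sqrt{1+\|y\|^2}$, from which $y$ can be recovered. On a request $U$, compute $y'=y-\sum_{x\in U}x$ and return $w'=y'/\sqrt{1+\|y'\|^2}$. This has exactly the law of the model trained on $S\setminus U$.

Let $\mu$ be the population mean. Since $\langle w',y'\rangle\ge\|y'\|-1$, the excess risk is
\[
  \|\mu\|-\langle w',\mu\rangle\le\frac1n+2\Big\|\frac{y'}n-\mu\Big\|\le\frac{2m+1}n+2\Big\|\frac yn-\mu\Big\| .
\]
The last norm has expectation at most $1/\sqrt n+\sigma\sqrt d/n$. So the capacity is at least $c\,\alpha n$.

\paragraph{Pipelines without privacy.} This combines subsampling~\cite{UMRRA21} with the use of several isolated models~\cite{SISA21}. Make $\lceil\log_2(1/\delta)\rceil$ independent runs. Each run selects every slot independently with probability $1/(2m)$. It then trains the stages in order, by one pass of projected stochastic subgradient descent over the selected records. On a request $U$, return the first run that selected no slot of $U$, or the first run if there is none.

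A run avoids $U$ with probability at least $1/2$. Given that it does, its models have the law of a run on $S\setminus U$. So the scheme is $(0,\delta)$-unlearning, and the law of its output is at most three times that of one run. A stage trained on $K$ records has expected excess risk $O(1/\sqrt{K+1})$. Here $K$ is binomial with parameters $n$ and $1/(2m)$, so $\E[1/(K+1)]\le2m/n$. The excess risk is therefore $O(\sqrt{m/n})$, and the capacity is at least $c\,\alpha^2n$. \qed

\end{document}
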